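# How Unbiased Must a Support Estimator Be? The Exact Bias–Variance Exponent of Noisy Sparsity Pattern Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hammersley–Chapman–Robbins (HCR) bound has been used to limit the $\ell_2$ error of unbiased estimators of the support of a sparse signal, and it has been applied to estimators whose bias merely tends to zero. No exactly unbiased support estimator has finite variance. We therefore ask how small the bias must be for the bound to hold, and how small it can be before the variance diverges.

We answer both questions for signals of fixed sparsity in dimension $p$, measured by orthogonal or Gaussian matrices. Let $n$ be the signal-to-noise ratio of the weakest admissible coefficient. If the bias is at most $pe^{-\beta n}$ on the whole signal class, then the least variance at a given signal is the HCR bound multiplied by $p\,e^{2F(\beta)n+o(n)}$, where $F$ is an explicit increasing function that vanishes at $\beta=\pi/2$. Thus, when $\log p=o(n)$, the HCR bound fails for $\beta<\pi/2$, is attained in the exponent at $\beta=\pi/2$, and is exponentially loose beyond. At the weakest signals the variance diverges once $\beta$ exceeds about $2.498$. For the Gaussian ensemble we obtain matching necessary and sufficient numbers of measurements.

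## I. Introduction

In support recovery, one estimates the positions of the nonzero entries of a sparse vector from noisy linear measurements. Hormati, Karbasi, Mohajer and Vetterli [1] treat the ordered list of positions as a vector parameter with squared error loss. They apply the HCR inequality [2], [3] to bound the variance of its unbiased estimators. They then show that the maximum likelihood estimator (MLE) is asymptotically unbiased, and on that ground compare it with the bound.

Some bias is unavoidable in such a comparison. The mean of an estimator with finite variance is an analytic function of the amplitudes, whereas the support is piecewise constant. So the meaning of the bound depends on how much bias is tolerated. With too much, an estimator may fall below the bound. With too little, no estimator comes near it. Is there a level of bias at which the HCR bound is the right answer?

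We show that there is, and we find the least variance at every other exponential level. Let $V$ be the least variance at a given signal among estimators whose bias is at most $pe^{-\beta n}$ on the whole class. Our main result is

$$V=\mathrm{HCR}\cdot p\cdot e^{2F(\beta)n+o(n)},\tag{1}$$

with $F$ given by (6) below. The lower bound holds for all matrices with asymptotically equal column norms and vanishing coherence. The upper bound holds for orthogonal matrices, and for Gaussian matrices with $m\gg\log p$ rows. We also give a non-asymptotic bound for arbitrary matrices.

Like the HCR and Barankin [4] bounds, $V$ is a local quantity. The bias is constrained at every signal, but the variance is measured at one, and the estimators attaining (1) depend on that signal. Consequently (1) is the best bound of this type.

Section II reviews earlier work and Section III formulates the problem. Section IV proves the lower bounds and the necessary conditions. Section V constructs matching estimators and gives the sufficient conditions. The three lemmas are proved in the Appendix.

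## II. Previous Work

The starting point is [1, Theorem 2], recalled in (3) below. The same paper derives the necessary condition $m\ge\sigma^2\log(p-k)/\theta_{\min}^2$ for the Gaussian ensemble.

Jung [5, Theorem 5.3.2] showed that no finite-variance estimator of the support is unbiased on the set of all sparse vectors. Jung, Schmutzhard, Hlawatsch, Ben-Haim and Eldar [6] expressed the Barankin bound of the sparse linear model, for a prescribed bias function, as a norm in a reproducing kernel Hilbert space. We use that viewpoint. The difference is that we prescribe only the size of the bias and optimize over all bias functions.

Doss and Sethuraman [7] proved that, when no unbiased estimator exists, driving the bias to zero drives the variance to infinity; see also Liu and Brown [8]. These results do not give the rate for our problem. Derumigny and Schmidt-Hieber [9] derived quantitative trade-offs from multi-point HCR inequalities, with applications to estimating sparse vectors. I know of no earlier determination of the trade-off for the support.

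Complex analysis has been used for bias–variance problems by Polyanskiy and Wu [10], among others. Our Lemmas 1 and 2 solve an extremal problem related to the extrapolation of entire functions [11] and to the approximation of a step function outside a gap [12]. The tools used to solve it, the Phragmén–Lindelöf principle and contour integration, are classical.

## III. Problem Statement

We observe
$$y=\Phi\theta+\epsilon,\qquad \epsilon\sim\mathcal N(0,I_m),$$
where the noise variance has been scaled to one. The class $C(\theta_{\min})$ consists of the vectors in $\mathbb R^p$ with exactly $k$ nonzero entries, each of magnitude at least $\theta_{\min}$. We assume $p\ge k+2$. The support $s=s(\theta)$ is the increasing list of nonzero positions, which we also regard as a set.

Write the columns of $\Phi$, assumed nonzero, as $\phi_j=|\phi_j|u_j$, where $|\cdot|$ is the Euclidean norm. Put
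$$c_j=\theta_j|\phi_j|,\qquad x=\Phi\theta=\sum_j c_ju_j .$$
For a support $s'$, let $\mathcal S_{s'}$ be the span of its columns and $P_{s'}$ the orthogonal projection onto that span.

An estimator is a measurable map $\hat s:\mathbb R^m\to\mathbb R^k$. We study
$$V(b;\theta)=\inf\Big\{\operatorname{tr}\operatorname{cov}_\theta(\hat s):\ |\mathbb E_{\theta'}\hat s-s(\theta')|\le b\ \text{ for all }\theta'\in C(\theta_{\min})\Big\},\tag{2}$$
and compare it with the bound of [1],
$$\mathrm{HCR}=\max_{s'\ne s}\frac{|s-s'|^2}{e^{|x-P_{s'}x|^2}-1}.\tag{3}$$

Asymptotic statements concern sequences of problems with $k$ fixed, $n\to\infty$, and the following properties.

- **(A1)** $\theta_{\min}^2|\phi_j|^2=(1+o(1))n$ uniformly in $j$, and $\mu=\max_{i\ne j}|u_i\cdot u_j|\to0$.
- **(A2)** $\log p=O(n)$.
- **(A3)** $\max_j|\theta_j|=O(\theta_{\min})$, and $\min_{j\in s}|\theta_j|/\theta_{\min}\to r\ge1$.

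Condition (A3) restricts only the signal at which the variance is measured. The bias constraint in (2) covers all amplitudes. Under these conditions, uniformly in $s'$,
$$|x-P_{s'}x|^2=\sum_{j\in s\setminus s'}c_j^2+o(n),\qquad\text{and hence}\qquad \mathrm{HCR}=p^2e^{-r^2n+o(n)}.\tag{4}$$

We use the Bargmann isometry [13] in the following form. For an entire function $H(z)=\sum_N\langle H_N,z^{\otimes N}\rangle$ on $\mathbb C^m$, with symmetric coefficient tensors $H_N$, put
$$\|H\|^2=\sum_N N!\,|H_N|^2=\pi^{-m}\int_{\mathbb C^m}|H(z)|^2e^{-|z|^2}dz .$$
Then $|H(z)|\le\|H\|e^{|z|^2/2}$. If $\mathbb E|f(x+\epsilon)|^2<\infty$, the mean function $g(z)=\mathbb Ef(z+\epsilon)$ is defined on $\mathbb R^m$ and extends to an entire function. For every $v\in\mathbb R^m$,
$$\mathbb E|f(x+\epsilon)|^2=\|g(x+z)\|^2=e^{-|v|^2}\,\|g(x-v+z)e^{v\cdot z}\|^2,\tag{5}$$
where the norms are taken in $z$ and the second equality is a change of variables. Conversely, every entire $g$ for which this norm is finite is the mean function of a complex-valued $f$ satisfying (5).

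## IV. A Bound for Nearly Unbiased Estimators

We define $F$ parametrically. For $0<\tau\le1$, take $(\ell,\kappa)$ from one of two branches:
$$\text{I:}\quad \ell=\tau^2,\ \ \kappa=\frac{(3\tau^2-1)(1+\tau^2)}2;\qquad\qquad \text{II:}\quad \ell=1,\ \ \kappa=\frac{(1+\tau^2)^2}{2\tau^2}.$$
On both branches, set
$$\beta=\frac\ell2\Big(\frac1\tau-\tau\Big)+\kappa\arctan\tau,\qquad F(\beta)=\frac{\pi\kappa}4-\beta.\tag{6}$$

The parameter $\kappa$ covers $(-\frac12,2]$ on branch I and $[2,\infty)$ on branch II. Differentiation gives $d\beta=\arctan\tau\,d\kappa$ on both. Hence branch I covers $0<\beta\le\pi/2$, branch II covers $\beta\ge\pi/2$, and
$$F'(\beta)=\frac{\pi}{4\arctan\tau}-1 .$$
So $F$ is continuous and strictly increasing, with
$$F(0+)=-\frac\pi8,\qquad F\Big(\frac\pi2\Big)=0,\qquad F(\beta)\sim\frac\pi8\beta^2\quad(\beta\to\infty).$$

### A. Performance Lower Bound

The function $F$ enters through the following inequality.

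**Lemma 1.** *Let $\beta,d>0$, and let $w$ be subharmonic on $\mathbb C$. Suppose that $w(z)\le|z|^2/2+F(\beta)d^2$ everywhere, and that $w(z)\le-\beta d^2$ for real $z$ with $|z|\ge d$. Then $w\le0$ on $\mathbb R$.*

*Proof.* See Appendix A.

To apply it, we restrict the mean of an estimator to lines along which one support position is replaced by another. Let $\hat s$ satisfy the constraint in (2) and have finite variance at $\theta$. Let $f$ be the sum of its entries and $g$ the mean function of $f$. Then $\operatorname{var}f\le k\operatorname{tr}\operatorname{cov}_\theta(\hat s)$.

Choose $i\in s$ minimizing $|c_i|$ and put $v=c_iu_i$. For $j\notin s$, let $\Sigma_j$ be the sum of the elements of $(s\setminus\{i\})\cup\{j\}$, and define
$$\psi_j(z)=g(x-v+zu_j)-\Sigma_j .$$
The bias constraint gives
$$|\psi_j(z)|\le\sqrt k\,b\qquad\text{for real }z\text{ with }|z|\ge\theta_{\min}|\phi_j|.\tag{7}$$
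All these lines pass through $x-v$, and the $\Sigma_j$ are $p-k$ distinct integers. An open interval of length $(p-k)/2$ contains at most $\lceil(p-k)/2\rceil$ of them. Therefore
$$|\psi_j(0)|\ge\frac{p-k}4\qquad\text{for at least }\frac{p-k}3\text{ indices }j.\tag{8}$$

Our first bound needs none of (A1)–(A3).

**Theorem 1.** *Let $\bar n=\theta_{\min}^2\max_j|\phi_j|^2$. If $\beta>0$ and $b<e^{-\beta\bar n}/(2\sqrt k)$, then*
$$\sqrt{kV(b;\theta)}\ \ge\ \tfrac12\exp\Big(F(\beta)\bar n-\tfrac12\min_{i\in s}c_i^2\Big)-2p .$$
*In particular, $V(0;\theta)=\infty$ and*
$$\liminf_{b\to0}\frac{\log V(b;\theta)}{\log^2(1/b)}\ge\frac{\pi}{4\bar n}.$$

*Proof.* By (8), some $j$ has $|\psi_j(0)|\ge1/2$. Since $|g(x)-\Sigma_j|\le2p$, identity (5) applied to $f-g(x)$ gives
$$|\psi_j(z)|\le(\sqrt{\operatorname{var}f}+2p)\,e^{|zu_j-v|^2/2}.$$
Put
$$M=\max\Big\{(\sqrt{\operatorname{var}f}+2p)\,e^{|v|^2/2-F(\beta)\bar n},\ \sqrt k\,b\,e^{\beta\bar n}\Big\}.$$
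By (7) and the parallelogram identity, $w(z)=\frac12\log|\psi_j(z)\psi_j(-z)|-\log M$ satisfies the hypotheses of Lemma 1 with $d^2=\bar n$. Hence $M\ge1/2$. The second entry of the maximum is below $1/2$, so the first is at least $1/2$. The last assertions follow from $F(\beta)\sim\pi\beta^2/8$. ∎

For the sharp bound, the lines must share the available variance. When $m\ll p$ they do so only in the terms of high degree, and we remove the other terms by finite differences.

**Theorem 2.** *Under (A1)–(A3), for every fixed $\beta>0$,*
$$V(pe^{-\beta n};\theta)\ \ge\ p^3\exp\big((2F(\beta)-r^2)n-o(n)\big).$$

*Proof.* Put $b=pe^{-\beta n}$ and $H(z)=(g(x-v+z)-g(x))e^{v\cdot z}$. By (5), $\|H\|^2=e^{|v|^2}\operatorname{var}f$.

*Step 1: choosing a line.* Let $q$ be the least positive integer with $p\mu^q\le1$. By (A1) and (A2), $q=o(n)$. For $N\ge q$, the Gram matrix of the tensors $u_j^{\otimes N}$ has norm at most $1+p\mu^N\le2$. So the one-variable functions
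$$T_j(z)=\sum_{N\ge q}\langle H_N,u_j^{\otimes N}\rangle z^N$$
satisfy $\sum_j\|T_j\|^2\le2\|H\|^2$. By (8), we can fix $j\notin s$ with
$$|\psi_j(0)|\ge\frac{p-k}4,\qquad \|T_j\|^2\le\frac{6\,e^{|v|^2}\operatorname{var}f}{p-k}.\tag{9}$$
Write $\rho=v\cdot u_j$, so that $\rho=o(\sqrt n)$. Then
$$\psi_j(z)=\text{constant}+e^{-\rho z}\big(\text{polynomial of degree}<q\big)+e^{-\rho z}T_j(z).$$

*Step 2: removing the low degrees.* Let $X$ denote translation of the argument by $n^{-1/2}$. Put $\omega=e^{\rho/\sqrt n}=1+o(1)$ and
$$D(X)=(1-X)(1-\omega X)^q,\qquad \varphi=D(X)\psi_j .$$
The operator $D(X)$ annihilates the first two terms of $\psi_j$. Its coefficients have absolute sum $e^{o(n)}$, and its translations have length $o(\sqrt n)$. Fix $\varepsilon>0$. Using (7) for the second estimate, we get
$$|\varphi(z)|\le\|T_j\|\,e^{(1+\varepsilon)|z|^2/2+o(n)}\quad(z\in\mathbb C),$$
$$|\varphi(z)|\le b\,e^{o(n)}\quad\big(z\in\mathbb R,\ z^2\ge(1+\varepsilon)n\big).$$
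Let $d=(1+\varepsilon)\sqrt n$ and $\beta'=\beta/(1+\varepsilon)^3$. Lemma 1, applied to $\log|\varphi(z/\sqrt{1+\varepsilon})|$ minus a constant, gives
$$\sup_{\mathbb R}|\varphi|\le e^{o(n)}\max\big\{\|T_j\|e^{-F(\beta')d^2},\ b\,e^{\beta'd^2}\big\}.\tag{10}$$

*Step 3: undoing the differences.* Let $M=\lceil2n\rceil$, and let $E(X)$ be the Taylor polynomial of $1/D(X)$ of degree less than $M$. Its coefficients have absolute sum at most
$$M\max(1,\omega)^M\binom{M+q}{q}=e^{o(n)}.$$
The polynomial $1-E(X)D(X)$ contains only powers $X^l$ with $l\ge M$, and these move the origin into the range of (7). Writing $\psi_j=E\varphi+(1-ED)\psi_j$, we obtain
$$|\psi_j(0)|\le e^{o(n)}\Big(\sup_{\mathbb R}|\varphi|+b\Big).$$
The left side is at least a constant times $p$, while $be^{\beta'd^2}/p$ is exponentially small in $n$. Thus (10) forces $\|T_j\|\ge p\,e^{F(\beta')d^2-o(n)}$. Substitute this in (9), use $|v|^2=(r^2+o(1))n$, and let $\varepsilon\to0$. ∎

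### B. Necessary Conditions

Let $\Phi$ have independent $\mathcal N(0,1)$ entries, and put $n=m\theta_{\min}^2$. If $m/\log p\to\infty$, then (A1) holds with probability tending to one. This follows by a union bound from the chi-square tail bounds [14] and the spherical cap bound $\Pr(|u_i\cdot u_j|>t)\le2e^{-mt^2/2}$.

For $\gamma\ge0$, define $\beta_\gamma$ and $a_\gamma$ by
$$2F(\beta_\gamma)+\frac{3\beta_\gamma}{1+\gamma}=1,\qquad a_\gamma=\frac{1+\gamma}{\beta_\gamma}.\tag{11}$$
The root is unique because $F$ is increasing. Also $a_\gamma=3/(1-2F(\beta_\gamma))>1$.

**Corollary 1.** *Consider the standard Gaussian ensemble with $p\to\infty$, $\theta_{\min}\to0$, and (A3) with $r=1$. If*
$$m\sim a\,\frac{\log p}{\theta_{\min}^2}\qquad\text{with }0<a<a_\gamma,$$
*then $V(p^{-\gamma};\theta)\to\infty$ in probability.*

*Proof.* We have $p^{-\gamma}=pe^{-(\beta+o(1))n}$ with $\beta=(1+\gamma)/a$. Since $V$ is monotone in $b$ and $F$ is continuous, Theorem 2 gives
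$$\frac{\log V}{\log p}\ \ge\ a\Big(2F(\beta)+\frac{3\beta}{1+\gamma}-1\Big)-o(1).\tag{12}$$
The bracket is positive because $\beta>\beta_\gamma$. ∎

Numerically, $a_0\approx2.448$. So a bias of at most one position already raises the constant $1$ in the necessary condition of [1] to about $2.448$.

## V. Achievability of the Bound

### A. Estimator Performance

For each support $s'\neq s$, we construct a statistic whose mean is close to one when the support is $s'$ and is zero at every other support. The next lemma supplies this mean on $\mathcal S_{s'}$.

**Lemma 2.** *Fix $k$ and $L,\beta,\varepsilon>0$. Let $d\to\infty$, and let $q=o(d^2)$ be a positive integer. For all large $d$, and every $c\in\mathbb R^k$ that has a zero coordinate and satisfies $|c|\le Ld$, there is an entire function $\Psi$ on $\mathbb C^k$, divisible by $(z_1\cdots z_k)^q$, such that*

1. *$|\Psi(z)-1|\le e^{-(\beta-\varepsilon)d^2}$ for real $z$ with $\min_j|z_j|\ge d$;*
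2. *$|\Psi(z)|\le\exp\big((1+\varepsilon)|z-c|^2/2+(F(\beta)+\varepsilon)d^2\big)$ for all $z\in\mathbb C^k$.*

*Proof.* See Appendix B.

We also need polynomials that separate the subspaces. Given $s'$, define linear forms $\xi_j$ by $P_{s'}z=\sum_{j\in s'}\xi_j(z)u_j$. By (A1), they have norm $1+o(1)$.

- **(A4)** There are positive integers $q=o(n)$ with the following property. For every support $s'$ there is a tensor $R_{s'}$ of order $Q=kq$, with $|R_{s'}|\le2^Qp^{-k}$, such that
$$A_{s'}(z)=\prod_{j\in s'}\xi_j(z)^q+\langle R_{s'},z^{\otimes Q}\rangle$$
vanishes on $\mathcal S_{s''}$ for every $s''\ne s'$, and its second term vanishes on $\mathcal S_{s'}$.

Orthogonal columns satisfy (A4) with $q=1$ and $R_{s'}=0$.

**Theorem 3.** *Assume (A1)–(A4) and $\log p\le r^2n$. For every fixed $\beta>0$,*
$$V(pe^{-\beta n};\theta)=p^3\exp\big((2F(\beta)-r^2)n+o(n)\big)=\mathrm{HCR}\cdot p\cdot e^{2F(\beta)n+o(n)}.\tag{13}$$
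*The same holds with mean squared error in place of variance.*

*Proof.* By Theorem 2 and (4), it suffices to construct an estimator with the stated bias and mean squared error. Write $F=F(\beta)$ and fix $\varepsilon>0$.

*Step 1: the mean on one subspace.* Fix $s'\ne s$. Let $\nu=|s\setminus s'|$ and $c=(c_j)_{j\in s'}$. This vector has a zero coordinate and norm $O(\sqrt n)$. For a sufficiently small fixed $\delta\in(0,\varepsilon)$ and all large $n$, there is an entire $\Psi$, divisible by $\prod_j\xi_j^q$, with
$$|\Psi(\xi)-1|\le e^{-(\beta+\delta)n}\qquad\text{for real }\xi\text{ with }\min_j\xi_j^2\ge(1-\delta)n,\tag{14}$$
$$|\Psi(\xi)|\le\exp\big((1-4\delta)|\xi-c|^2/2+(F+\varepsilon)n\big)\qquad\text{for all }\xi.\tag{15}$$
To obtain it, choose $\beta'>\beta$ with $F(\beta')<F+\varepsilon/2$, and put $\rho=\sqrt{1-5\delta}$. Apply Lemma 2 with exponent $\beta'$, tolerance $\delta$, center $\rho c$ and $d^2=\rho^2(1-\delta)n$. Evaluate the resulting function at $\rho\xi$.

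Let $\Psi^\flat=\Psi/\prod_j\xi_j^q$ and $x'=P_{s'}x$. The maximum principle, applied in each variable with $|\xi_j|<\sqrt q$, gives
$$|\Psi^\flat(\xi)|\le q^{-Q/2}\max\big\{|\Psi(\xi')|:\ |\xi'_j-\xi_j|\le2\sqrt q\text{ for all }j\big\}.$$
By (A1), $\xi(x')=c+o(\sqrt n)$. Hence (15) gives, on the complexification of $\mathcal S_{s'}$,
$$|\Psi^\flat(\xi(z))|^2\le q^{-Q}\exp\big((1-3\delta)|z-x'|^2+2(F+\varepsilon)n+o(n)\big).\tag{16}$$

*Step 2: extension to the measurement space.* Define
$$H_{s'}(z)=\Psi^\flat(\xi(z))\,e^{x'\cdot z-|x|^2/2},\qquad G_{s'}=A_{s'}H_{s'},\qquad g_{s'}(z)=G_{s'}(z)\,e^{-x\cdot z+|x|^2/2}.$$
Then $g_{s'}=\Psi(\xi)$ on $\mathcal S_{s'}$, and $g_{s'}=0$ on every other $\mathcal S_{s''}$.

The function $H_{s'}$ depends only on $P_{s'}z$, so its norm can be computed on the complexification of $\mathcal S_{s'}$. Using (16), (4) and $|z|^2\le2|z-x'|^2+2|x|^2$, we find
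$$\begin{aligned}\|H_{s'}(\sqrt{1+\delta}\,z)\|^2&\le\pi^{-k}e^{-|x-x'|^2}\int|\Psi^\flat(\xi(z))|^2e^{-|z-x'|^2+\delta|z|^2}dz\\&\le q^{-Q}\exp\big((2F-\nu r^2+O(\varepsilon))n\big).\end{aligned}$$
The binomial theorem gives $(N+Q)!\le N!\,Q!\,(1+1/\delta)^Q(1+\delta)^N$. Since symmetrizing a tensor does not increase its norm, every tensor $B$ of order $Q$ satisfies
$$\|\langle B,z^{\otimes Q}\rangle H_{s'}\|^2\le|B|^2\,Q!\,(1+1/\delta)^Q\,\|H_{s'}(\sqrt{1+\delta}\,z)\|^2 .$$
Now $Q!\,q^{-Q}\le k^Q$ and $Q=o(n)$. Therefore, uniformly in $s'$,
$$\|\langle B,z^{\otimes Q}\rangle H_{s'}\|\le2^{-Q}|B|\,N_{s'},\qquad N_{s'}^2=\exp\big((2F-\nu r^2+O(\varepsilon))n\big).\tag{17}$$

*Step 3: summing over supports.* By (17), $G_{s'}$ is the sum of a function of $P_{s'}z$, of norm at most $N_{s'}$, and a remainder of norm at most $p^{-k}N_{s'}$.

If $s''\ne s'$, then $G_{s''}$ vanishes on $\mathcal S_{s'}$. Its coefficient tensors are thus orthogonal to all symmetric tensors over $\mathcal S_{s'}$, and so $G_{s''}$ is orthogonal to every function of $P_{s'}z$. It follows that
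$$|\langle G_{s'},G_{s''}\rangle|\le2p^{-k}N_{s'}N_{s''}.$$
There are at most $p^k$ supports. By the Cauchy–Schwarz inequality, for any real weights $w_{s'}$,
$$\Big\|\sum_{s'\ne s}w_{s'}G_{s'}\Big\|^2\le6\sum_{s'\ne s}w_{s'}^2N_{s'}^2.\tag{18}$$

By (5) with $v=x$, each $g_{s'}$ is the mean function of a statistic $f_{s'}$. Set
$$\hat s(y)=s+\sum_{s'\ne s}(s'-s)\operatorname{Re}f_{s'}(y).$$
This estimator is unbiased at every signal with support $s$. At any other signal in the class, (14) bounds its bias by $\sqrt k\,p\,e^{-(\beta+\delta)n}\le pe^{-\beta n}$. Finally, (5) and (18) give
$$\mathbb E_\theta|\hat s-s|^2\le6kp^2\sum_{\nu=1}^k\binom k\nu p^\nu e^{(2F-\nu r^2+O(\varepsilon))n}\le p^3e^{(2F-r^2+O(\varepsilon))n},$$
where we used $pe^{-r^2n}\le1$. Let $\varepsilon\to0$. ∎

### B. Sufficient Conditions

Gaussian matrices satisfy (A4) even when $m\ll p$.

**Lemma 3.** *Let $\Phi$ be standard Gaussian, with $k$ fixed and $m/\log p\to\infty$. Under (A2), condition (A4) holds with probability tending to one.*

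*Proof.* See Appendix C.

**Theorem 4.** *Let $\Phi$ be standard Gaussian, with $m/\log p\to\infty$ and $n=m\theta_{\min}^2\to\infty$. Assume (A3) and $\log p\le r^2n$. Then (13) holds in probability. In particular, in the setting of Corollary 1 but with $a>a_\gamma$, we have $V(p^{-\gamma};\theta)\to0$ in probability.*

*Proof.* Conditions (A1) and (A4) hold, with deterministic error terms, on events whose probability tends to one. Theorem 3 applies to every sequence of matrices chosen from these events, which proves the first assertion. If $a>a_\gamma$, then $a>1$, so $\log p\le n$ eventually. Thus (12) is an asymptotic equality, and its bracket is negative. ∎

Table I lists the regimes when $\log p=o(n)$. In it, $\beta^*\approx2.498$ is the root of $2F(\beta^*)=1$.

| Bias exponent | $\lim n^{-1}\log V$ | Status of the HCR bound |
|---|---|---|
| $0<\beta<\pi/2$ | between $-1-\pi/4$ and $-1$ | violated |
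| $\beta=\pi/2$ | $-1$ | attained in the exponent |
| $\pi/2<\beta<\beta^*$ | between $-1$ and $0$ | loose, and $V\to0$ |
| $\beta>\beta^*$ | positive | loose, and $V\to\infty$ |

*Table I. Least variance at a signal with $r=1$, for bias at most $pe^{-\beta n}$.*

*Remark.* There is no conflict with the HCR inequality. The test points $P_{s'}x$ in (3) come from signals outside $C(\theta_{\min})$. Exact unbiasedness would extend to them by analytic continuation, and $\pi/2$ is the precision at which approximate unbiasedness has the same effect on the variance. Restricting the test points to the class gives the exponent $-(r^2+1)$ instead. That exponent is never attained for $\beta>0$, since $2F(0+)=-\pi/4>-1$.

The MLE does not reach this precision. Take $k=1$, fixed $p$, orthogonal columns of equal norm, and $\theta_1=\theta_{\min}$. The MLE errs whenever $u_2\cdot y>u_1\cdot y>0$, an event of probability $e^{-n/4+o(n)}$, and all its errors have the same sign. Its bias exponent is therefore at most $1/4$. So the smallness of its bias does not by itself imply that it obeys (3).

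## VI. Conclusions

We determined the exponent of the least variance of a support estimator under a uniform constraint on its bias. The HCR bound corresponds to one point of this trade-off, the bias exponent $\pi/2$, up to a factor $p$ that accounts for the number of competing positions. For Gaussian measurements and bias $p^{-\gamma}$, the variance at a weakest signal has a sharp threshold at $a_\gamma\log p/\theta_{\min}^2$ measurements.

The sharp results assume fixed sparsity and concern the variance at one signal. The lower bounds apply also to the worst-case variance over the class, whose exact exponent we have not determined.

## Appendix

The first two proofs share some notation. Let $\tau,\ell,\kappa$ correspond to $\beta$. Write $F=F(\beta)$ and $\lambda=\pi\kappa/4=\beta+F$.

The map $t=\tan\alpha$ takes the strip $0<\operatorname{Re}\alpha<\pi/4$ onto the half-disc $\{|t|<1,\ \operatorname{Re}t>0\}$. The line $\operatorname{Re}\alpha=\pi/4$ corresponds to the arc, and $\operatorname{Re}\alpha=0$ to the diameter. Put
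$$\eta=\frac{t^2-\ell}{t(1-\ell t^2)},\qquad h=\frac\ell2\Big(\frac1t-t\Big)+\kappa\alpha-\lambda=\ell\cot2\alpha+\kappa\alpha-\lambda .$$
On branch II, $\eta=-1/t$. We have
$$\begin{aligned}&|\eta|=1,\ \ \operatorname{Re}h=0&&\text{on the arc},\\&\operatorname{Re}\eta=0,\ \ \operatorname{Re}h=-\lambda&&\text{on the diameter, for }t\neq0,\\&h=-F&&\text{at }t=\tau .\end{aligned}\tag{19}$$

### A. Proof of Lemma 1

The function
$$W(\zeta)=d^{-2}\max_\pm w\big(\pm d\sqrt{2\zeta}\big)-F$$
is subharmonic on $\mathbb C$. It satisfies $W(\zeta)\le|\zeta|$ everywhere and $W\le-\lambda$ on $[\frac12,\infty)$. We must show that $W\le-F$ on $[0,\frac12]$.

Define
$$\zeta(t)=\frac{(1-\ell t^2)^2}{2(1+t^2)}\quad\text{on branch I},\qquad \zeta(t)=\frac{1+t^2}2-\frac{\kappa t^2}{1+t^2}\quad\text{on branch II}.$$
Then $\zeta\eta'+h'=0$, with derivatives taken in $t$. On branch II this is immediate. On branch I, both $t^2(1-\ell t^2)^2\eta'$ and $-2t^2(1+t^2)h'$ equal $\ell t^4+(1-3\ell^2)t^2+\ell$. Consequently
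$$U=\eta\zeta+h\qquad\text{satisfies}\qquad U'=\eta\zeta'.$$
The poles at $t=0$ cancel, so $U$ is holomorphic on the closed half-disc except at $\pm i$.

We compare $W(\zeta(t))$ with $\operatorname{Re}U(t)$ on the boundary. On the diameter, $\zeta$ is real and at least $1/2$, and $\operatorname{Re}U=-\lambda$. On the arc $t=e^{i\omega}$, the product $\eta\zeta$ equals
$$\frac{|1-\ell t^2|^2}{4\cos\omega}\quad\text{on branch I},\qquad \frac{\kappa}{2\cos\omega}-\cos\omega\quad\text{on branch II}.$$
Both expressions are nonnegative, so $\operatorname{Re}U=|\zeta|$ on the arc by (19). Hence the subharmonic function $W(\zeta(t))-\operatorname{Re}U(t)$ is at most zero on the boundary away from $\pm i$.

In the strip, this function is bounded above by $O(|1+t^2|^{-1})=O(e^{2|\operatorname{Im}\alpha|})$. The harmonic function $\operatorname{Re}\cos3(\alpha-\pi/8)$ is at least $\cos(3\pi/8)\cosh(3\operatorname{Im}\alpha)$ there. Subtracting an arbitrarily small multiple of it and applying the maximum principle gives
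$$W(\zeta(t))\le\operatorname{Re}U(t).$$

On branch II, $\zeta$ decreases from $1/2$ to $0$ as $t$ runs from $0$ to $\tau$. Since $\eta<0$, the function $U$ increases to $U(\tau)=h(\tau)=-F$, which proves the claim.

On branch I with $\tau<1$, $\zeta$ decreases on $[0,1]$, and $\eta$ changes sign from negative to positive at $\tau$. Thus $U\le U(\tau)=-F$ on $[0,1]$, which proves the claim on $[\zeta(1),\frac12]$. On $[0,\zeta(1)]$ we have $W(\zeta)\le\zeta\le\zeta(1)=U(1)\le-F$. ∎

### B. Proof of Lemma 2

Fix a small $\delta>0$. Constants in $O(\delta)$ depend only on $k,L,\beta$. It suffices to prove both estimates with $O(\delta)$ in place of $\varepsilon$. Put $\alpha_0=\arctan\tau$.

Let $\mathcal T[A]$ be the Taylor polynomial of degree less than $q$ of a one-variable entire function $A$ at zero. Suppose $|A(z)|\le Me^{C|z|^2+Cd|z|}$, with $C$ independent of $d$. Cauchy's estimates on $|z|=\sqrt q$ give
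$$|\mathcal T[A](z)|\le Mq\,e^{Cq+Cd\sqrt q}\big(1+|z|/\sqrt q\big)^q\le M\exp\big(o(1)(d^2+|z|^2)\big).\tag{20}$$
Since $|z|^2\le2|z-c|^2+2L^2d^2$, the last exponential factor can be absorbed in estimate 2.

*Case 1: $\beta>\pi/2$.* Here $c$ need not have a zero coordinate. Define
$$e_j(\alpha,z)=\exp\Big(-\frac{z^2}2\cot\alpha-c_jz\tan\frac\alpha2-\delta z^2\Big),\qquad \tilde e_j=e_j\,\mathcal T[1/e_j].$$
Then $\tilde e_j=1+O(z^q)$ at $z=0$. With $K(\alpha)=e^{d^2h}/\cos\alpha$, set
$$I=\int K(\alpha)\,d\alpha,\qquad \Psi(z)=\frac1I\int K(\alpha)\prod_{j=1}^k\big(1-\tilde e_j(\alpha,z_j)\big)\,d\alpha .$$
The integrals run along any vertical line with $\delta\le\operatorname{Re}\alpha\le\pi/4$. In this strip, $\cot\alpha$, $\tan(\alpha/2)$ and $\operatorname{Re}h$ are bounded, and $1/\cos\alpha$ decays exponentially. So the choice of line does not matter, and (20) applies uniformly to $1/e_j$.

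On the line $\alpha=\alpha_0+iy$,
$$\operatorname{Re}h=\frac{\sin4\alpha_0}{\cosh4y-\cos4\alpha_0}+\kappa\alpha_0-\lambda,$$
which is strictly decreasing in $|y|$. At $\alpha_0$ we have $dh/d\alpha=0$ and $d^2h/d\alpha^2>0$. Laplace's method gives $|I|\sim C_0d^{-1}e^{-Fd^2}$ with $C_0>0$. Thus $\Psi$ is well defined and entire, and it has the required divisibility.

For estimate 2, use $\operatorname{Re}\alpha=\pi/4$. There $|e^{d^2h}|=1$ and $\cot\alpha=e^{i\omega}$ with $|\omega|<\pi/2$. The identity $\tan(\alpha/2)=\sqrt{1+\cot^2\alpha}-\cot\alpha$ gives
$$1-\tan\frac\alpha2=\rho\,e^{i\omega/2},\qquad \rho=\sqrt{2+2\cos\omega}-\sqrt{2\cos\omega}\in(0,\sqrt2].$$
With $X=\operatorname{Re}(e^{i\omega/2}z)$, it follows that
$$\operatorname{Re}\Big(-\frac{z^2}2\cot\alpha-c_jz\tan\frac\alpha2\Big)-\frac{|z-c_j|^2}2=-X^2+\rho c_jX-\frac{c_j^2}2\le0 .$$
Also $|e^{-\delta z^2}|\le e^{\delta|z-c_j|^2}$. Together with (20) and the estimate of $I$, this proves estimate 2.

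For estimate 1, expand the product and use $\operatorname{Re}\alpha=\delta$. There $\cot\alpha$ and $\tan\alpha$ have nonnegative real parts, and $0\le\operatorname{Re}\tan(\alpha/2)\le\delta$. The empty product contributes $1$. For a nonempty index set $J$ we have $\sum_{j\in J}z_j^2\ge d^2$, and so
$$\operatorname{Re}\Big(d^2h-\frac{\cot\alpha}2\sum_{j\in J}z_j^2\Big)\le(\kappa\delta-\lambda)d^2 .$$
For each $j\in J$, the remaining factors contribute at most
$$\exp\big(\delta Ld|z_j|-\delta z_j^2+o(1)(d^2+z_j^2)\big)\le e^{O(\delta)d^2}.$$
Dividing by $I$ gives $|\Psi-1|\le e^{(F-\lambda+O(\delta))d^2}$. Since $F-\lambda=-\beta$, this is estimate 1.

*Case 2: $\beta=\pi/2$.* Apply Case 1 with a slightly larger $\beta$ and use the continuity of $F$. Again no zero coordinate is needed.

*Case 3: $\beta<\pi/2$.* We may assume $c_1=0$. With the line oriented upward, define
$$\chi(z)=\frac1{2\pi i}\int_{\operatorname{Re}\alpha=\pi/4}\exp\Big(\frac{z^2}2\eta+d^2(h+F)\Big)\frac{d\alpha}{\sin(\alpha-\alpha_0)} .$$
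By (19), $|\chi(z)|\le Ce^{|z|^2/2+Fd^2}$.

For real $z$ with $|z|\ge d$, move the contour to the imaginary axis, indented to the right of zero. The residue at $\alpha_0$ is $1$, because $\eta=h+F=0$ there. Write the exponent as
$$\frac{z^2-d^2}2\,\eta+d^2\Big(\frac\eta2+h+F\Big).$$
The function $\eta/2+h$ is holomorphic at zero. Moreover
$$\eta=-\frac\ell t+\frac{(1-\ell^2)t}{1-\ell t^2}$$
has nonpositive real part for small $t$ with $\operatorname{Re}t\ge0$. The integrand is therefore bounded on the indentation, whose contribution vanishes with its radius. On the axis, the exponent has real part $(F-\lambda)d^2$. Hence
$$|\chi(z)-1|\le Ce^{-\beta d^2}.$$

It remains to arrange the divisibility. Take two functions from Case 2, with tolerance $\delta$: a function $\Psi_1$ of one variable with center $0$, and a function $\Psi_2$ of $k-1$ variables with center $(c_2,\dots,c_k)$. If $k=1$, take $\Psi_2=1$. Set
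$$\Psi(z)=\Big[\chi(z_1)-\big(1-\Psi_1(z_1)\big)\,e^{-\delta z_1^2}\,\mathcal T[e^{\delta z^2}\chi](z_1)\Big]\Psi_2(z_2,\dots,z_k).$$
The bracket is divisible by $z_1^q$. By (20), the subtracted term has modulus at most
$$\exp\big((\tfrac12+O(\delta))|z_1|^2+(F+O(\delta))d^2\big)$$
on $\mathbb C$. Since $F<0$, it has modulus at most $e^{(-\pi/2+O(\delta))d^2}$ for real $z_1$ with $|z_1|\ge d$. Both estimates now follow, because $F(\pi/2)=0$ and $\beta<\pi/2$. ∎

### C. Proof of Lemma 3

Put $m'=m-k+1$, $\rho=m'/\log p$ and $q=\lceil\log p/\sqrt{\log\rho}\,\rceil$. Then $\rho\to\infty$ and $q=o(n)$.

Fix $s'$ and $j\in s'$. Let $\Pi_j$ be the projection onto the orthogonal complement of the other $k-1$ columns in $s'$. Put
$$\tilde u_j=\frac{\Pi_ju_j}{|\Pi_ju_j|},\qquad w_j=\tilde u_j^{\otimes q}.$$
Then $\xi_j(z)=\tilde u_j\cdot z/|\Pi_ju_j|$. Let $\mathcal W_j$ be the span of the tensors $(\Pi_jz)^{\otimes q}$, where $z\in\mathcal S_{s''}$ and $s''$ ranges over the supports not containing $j$. Its dimension is at most $p^k(q+1)^k$.

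Condition on all columns except the $j$th. Then $\mathcal W_j$ is fixed, and $\tilde u_j$ is uniform on the unit sphere of an $m'$-dimensional space. Let $\tilde u_j'$ be an independent copy. For any fixed real unit tensor $B$ of order $q$,
$$\mathbb E\langle B,w_j\rangle^2\le\big|\mathbb E\,\tilde u_j^{\otimes2q}\big|=\big(\mathbb E(\tilde u_j\cdot\tilde u_j')^{2q}\big)^{1/2}\le\Big(\frac q{m'}\Big)^{q/2}.$$
The last step uses the moment formula $(2q-1)!!/\prod_{l=0}^{q-1}(m'+2l)$ and the bound $(2q-1)!!\le q^q$.

Let $\Delta_j$ be the squared norm of the projection of $w_j$ onto $\mathcal W_j$. Sum the last estimate over an orthonormal basis of $\mathcal W_j$, apply Markov's inequality, and take a union bound over the at most $kp^k$ pairs $(s',j)$. For large $\rho$, the probability that some $\Delta_j$ exceeds $p^{-2k}/(2k)$ is at most
$$2k^2p^{4k}(q+1)^k\Big(\frac q{m'}\Big)^{q/2}\le2k^2p^{4k}\Big(\frac{2^{2k+1}}\rho\Big)^{q/2}\le2k^2p^{\,4k-\frac14\sqrt{\log\rho}}\longrightarrow0 .$$
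By (A1), all the norms $|\Pi_ju_j|$ are at least $1/2$ with probability tending to one.

Outside these exceptional events, let $B_j$ be the component of $w_j$ orthogonal to $\mathcal W_j$, divided by $1-\Delta_j$. Then $\langle B_j,w_j\rangle=1$ and $|B_j|^2=1/(1-\Delta_j)$. Since $B_j$ is a tensor over the range of $\Pi_j$, the polynomial $\langle B_j,z^{\otimes q}\rangle$ equals $(\tilde u_j\cdot z)^q$ on $\mathcal S_{s'}$. It vanishes on $\mathcal S_{s''}$ whenever $j\notin s''$.

Every $s''\ne s'$ omits some $j\in s'$. Therefore
$$R_{s'}=\prod_{j\in s'}|\Pi_ju_j|^{-q}\Big(\bigotimes_{j\in s'}B_j-\bigotimes_{j\in s'}w_j\Big)$$
has the vanishing properties required in (A4). Finally,
$$|R_{s'}|^2\le4^Q\Big(\prod_{j\in s'}(1-\Delta_j)^{-1}-1\Big)\le4^Qp^{-2k}.\qquad∎$$

## References

[1] A. Hormati, A. Karbasi, S. Mohajer, and M. Vetterli, "An estimation theoretic approach for sparsity pattern recovery in the noisy setting," arXiv:0911.4880, 2009.

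[2] J. M. Hammersley, "On estimating restricted parameters," *J. Roy. Statist. Soc. B*, vol. 12, 1950.

[3] D. G. Chapman and H. Robbins, "Minimum variance estimation without regularity assumptions," *Ann. Math. Statist.*, vol. 22, 1951.

[4] E. W. Barankin, "Locally best unbiased estimates," *Ann. Math. Statist.*, vol. 20, 1949.

[5] A. Jung, "An RKHS approach to estimation with sparsity constraints," arXiv:1311.5768.

[6] A. Jung, S. Schmutzhard, F. Hlawatsch, Z. Ben-Haim, and Y. C. Eldar, "Minimum variance estimation of a sparse vector within the linear Gaussian model: An RKHS approach," arXiv:1304.3886.

[7] H. Doss and J. Sethuraman, "The price of bias reduction when there is no unbiased estimate," *Ann. Statist.*, vol. 17, pp. 440–442, 1989.

[8] R. C. Liu and L. D. Brown, "Nonexistence of informative unbiased estimators in singular problems," *Ann. Statist.*, vol. 21, pp. 1–13, 1993.

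[9] A. Derumigny and J. Schmidt-Hieber, "On lower bounds for the bias-variance trade-off," arXiv:2006.00278.

[10] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," preprint, 2019.

[11] D. Batenkov, L. Demanet, and H. N. Mhaskar, "Stable soft extrapolation of entire functions," *Inverse Problems*, vol. 35, 2019.

[12] A. Eremenko and P. Yuditskii, "Uniform approximation of sgn x by polynomials and entire functions," *J. Anal. Math.*, vol. 101, 2007.

[13] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform, Part I," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[14] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.
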